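# A short proof of the limit theorems for kernel based goodness of fit tests with mixing observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gouriéroux and Tenreiro obtained the asymptotic behaviour of the Bickel–Rosenblatt statistics, under the null hypothesis and under local alternatives, for geometrically β-mixing observations with bounded marginal and two-point conditional densities. Their results rest on a joint central limit theorem for a degenerate U-statistic and a linear statistic. We prove this theorem, under the same assumptions, from a first order Taylor expansion and one mean square bound. No martingale approximation, fourth moment estimate or previous central limit theorem is used. We then derive the expansions of the test statistics and, when the limiting variance is positive and the weight is positive wherever the null density is, the level and consistency of the tests.

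## 1 Introduction

Let $X_1,\dots,X_n$ be observations of a strictly stationary $d$-dimensional process with marginal density $f$, and let $f_0$ be a given density. To test $H_0:\{f=f_0\}$, Bickel and Rosenblatt [2] compare the kernel estimator

$$f_n(x)=\frac1n\sum_{j=1}^nK_h(x-X_j),\qquad K_h(x)=h^{-d}K(x/h),\quad h=h_n,$$

with $f_0$ or with its null expectation $E_0f_n=K_h*f_0$. Writing $\langle u,v\rangle=\int uv\pi$ for a weight $\pi$, and $\|\cdot\|$ for the corresponding seminorm, their statistics are

$$I_n^1=\|f_n-E_0f_n\|^2,\qquad I_n^2=\|f_n-f_0\|^2 .$$

Gouriéroux and Tenreiro [6] study them for mixing observations and local alternatives. The main probabilistic result of that paper, its Theorem 2.2, is the joint asymptotic normality of a degenerate U-statistic, with a kernel $H_n$ depending on $n$, and a linear statistic. The expansions in its Theorems 2.3 and 3.1 reduce the test statistics to this pair, and its Theorem 3.2 gives the critical regions.

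In [6] the asymptotic normality is taken from a general theorem of Tenreiro [13]. That theorem follows the martingale approach of Hall [7] and its extension to mixing processes by Takahata and Yoshihara [12], and relies on Dvoretzky's central limit theorem [3]. Related results are due to Fan and Li [4], Neumann and Paparoditis [10], and Gao and Hong [5]. In the martingale approach one must prove that a conditional variance converges. This variance is itself a quadratic statistic, so fourth order moments and the iterated kernel $E[H_n(X_0,x)H_n(X_0,y)]$ have to be estimated. Liu [9], whose work is the closest to ours in method, replaces martingales by Stein's method and covers far more general dependence structures. The bound in [9, Theorem 3.5] still involves fourth moments and the iterated kernel.

For the present problem these quantities can be avoided. The kernel $H_n$ has a mean square of order one, but $E|H_n(x,X_0)|=O(h^{d/2})$ uniformly in $x$. Let $W$ be a linear combination of the two statistics. To compute $E[H_n(X_j,X_k)e^{\mathrm iW}]$, we expand the exponential in the terms of $W$ which involve times close to $j$ or $k$. The terms $A$ which involve times close to $j$, but none close to $k$, contribute the remainder $E[|H_n(X_j,X_k)|A^2]$. Since $X_k$ is almost independent of $(X_j,A)$, it can be integrated out, leaving $O(h^{d/2})EA^2$. This is small enough to be summed over all pairs in absolute value. The same expansion identifies the variance and shows that the two statistics are asymptotically independent.

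The ingredients are classical. Removing a neighbourhood of each summand is the idea of Stein [11], and the decomposition we use is of the kind introduced by Barbour, Karoński and Ruciński [1]. Deriving a differential equation for the characteristic function of a mixing sum is the method of Tikhomirov [14]. For independent observations, conditions on $\sup|H_n|$ and $\sup_xE|H_n(x,X_0)|$ appear in Jammalamadaka and Janson [8]. Our decoupling lemma is a bounded version of that of Yoshihara [16]. Our contribution is to combine them so that only the mean square of one row $\sum_qH_n(X_p,X_q)$ needs to be estimated.

Section 2 states the central limit theorem and the expansions of $I_n^1$ and $I_n^2$, under the assumptions of [6]. Section 3 treats the tests, and makes explicit two conditions needed in Theorem 3.2 of [6]. We do not repeat the comparison of the tests which [6] draws from these results. The proofs are in the appendices, the new argument being Appendix A.3.

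## 2 Limit behaviour of $I_n^1$ and $I_n^2$

### 2.1 Assumptions on the statistics

**Kernel (K).** The function $K$ is bounded and integrable, and $\int K=1$.

**Bandwidth (B).** We have $nh^d\to\infty$, and $h^d=O(n^{-\delta})$ for some $\delta\in\,]0,1[$.

**Weight (π).** The function $\pi$ is nonnegative, bounded and continuous almost everywhere.

### 2.2 The sequence of alternatives

The law of the process may depend on $n$. This is left out of the notation for $X_j$ and for the expectation $E$.

**Process (P).** For each $n$, $(X_j,j\in\mathbb Z)$ is strictly stationary. There are constants $C$ and $\rho<1$, independent of $n$, such that:

- the β-mixing coefficients satisfy $\beta_n(l)\le C\rho^l$ for $l\ge1$;
- for every $l\ge1$, $X_l$ has a conditional density given $X_0$ which is bounded by $C$.

The density of $X_0$ is

$$g_n=f_0+a_n\gamma+o(a_n)\gamma_n .$$

Here $f_0$ is a bounded density, $0\le a_n\to0$, and the functions $\gamma,\gamma_n$ are bounded in $L^1$ and in the supremum norm, uniformly in $n$.

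The null hypothesis is the case of a single process satisfying (P) with $a_n=0$.

### 2.3 Limit theorems

**i) The bias**

The results on $I_n^2$ require the following assumption, for some integer $m\ge1$.

**Smoothness (S).** The partial derivatives of $f_0$ up to order $m$ are continuous, bounded and integrable. Moreover $\int|u|^m|K(u)|du<\infty$, and the moments of $K$ of orders $1,\dots,m-1$ vanish.

Put $\Delta_n=h^{-m}(E_0f_n-f_0)$. Taylor's formula gives

$$\Delta_n(x)=\frac{(-1)^m}{(m-1)!}\int\!\!\int_0^1K(u)\,[(u\cdot\nabla)^mf_0](x-thu)\,(1-t)^{m-1}dt\,du .$$

Hence $\Delta_n$ is uniformly bounded and, whenever $x_n\to x$,

$$\Delta_n(x_n)\to\Delta(x)=\frac{(-1)^m}{m!}\int K(u)\,[(u\cdot\nabla)^mf_0](x)\,du .$$

Let $\psi_n=\Delta_n\pi$ and $\psi=\Delta\pi$. Then $\psi_n(x_n)\to\psi(x)$ whenever $x_n\to x$ and $\pi$ is continuous at $x$.

**ii) The two leading terms**

Let $\mu_n=Ef_n=K_h*g_n$ and $\xi_u=K_h(\cdot-u)-\mu_n$. Define

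$$H_n(u,v)=h^{d/2}\langle\xi_u,\xi_v\rangle,\qquad G_n(u)=\langle\xi_u,\Delta_n\rangle,$$

$$\mathcal H_n=\frac2n\sum_{1\le j<k\le n}\{H_n(X_j,X_k)-EH_n(X_j,X_k)\},\qquad \mathcal G_n=\frac2{\sqrt n}\sum_{j=1}^nG_n(X_j).$$

The next assumption makes the variance of $\mathcal G_n$ converge.

**Covariances (C).** For each $j\ge1$ there is a number $e_j$ such that $E[\psi_n(X_j+u_n)\psi_n(X_0+v_n)]\to e_j$ for all sequences $u_n,v_n\to0$.

With $\bar K(u)=K(-u)$, set

$$\nu_1^2=\int f_0^2\pi^2\int(K*\bar K)^2,\qquad \nu_2^{*2}=\operatorname{Var}_0\psi(X_0)+2\sum_{j\ge1}\big\{e_j-(E_0\psi(X_0))^2\big\}.$$

Under $H_0$, dominated convergence shows that (C) holds with $e_j=E[\psi(X_j)\psi(X_0)]$. In that case $\nu_2^{*2}$ equals $\nu_2^2=\sum_{j\in\mathbb Z}\operatorname{Cov}(\psi(X_j),\psi(X_0))$.

**Theorem 2.1** ([6, Theorem 2.2]). *Assume* (K), (B), (π) *and* (P).

(i) *$\mathcal H_n$ converges in distribution to $N(0,2\nu_1^2)$.*

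(ii) *If* (S) *and* (C) *also hold, $(\mathcal H_n,\mathcal G_n)$ converges in distribution to a pair of independent centred normal variables with variances $2\nu_1^2$ and $4\nu_2^{*2}$.*

**iii) Expansions**

Let $\kappa_n(x)=\int K^2(u)\pi(x+hu)\,du$.

**Theorem 2.2** ([6, Theorem 2.3]). *Assume* (K), (B), (π) *and* (P).

(i) *We have*

$$I_n^1=\frac{\mathcal H_n}{nh^{d/2}}+a_n^2\|\gamma\|^2+\frac1{nh^d}\int\kappa_ng_n+o_p(a_n^2)+o_p\Big(\frac1{nh^{d/2}}\Big).$$

(ii) *If* (S) *also holds, then*

$$I_n^2=I_n^1+\frac{h^m}{\sqrt n}\,\mathcal G_n+\|E_0f_n-f_0\|^2+2h^m\iint K(u)(g_n-f_0)(x)\psi_n(x+hu)\,dx\,du .$$

## 3 Application to the tests

### 3.1 The centred statistics

The two centring terms are

$$c_n^1=\int\kappa_nf_0,\qquad c_n^2=\frac1n\sum_{j=1}^n\kappa_n(X_j).$$

When dealing with $I_n^2$ we suppose, as in [6], that $\lambda=\lim nh^{d+2m}$ exists in $[0,\infty]$. We put $d(n)=nh^{d/2}$ if $\lambda<\infty$, and $d(n)=\sqrt n\,h^{-m}$ if $\lambda=\infty$. For $k=1,2$, the test statistics are

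$$T_n^{1,k}=nh^{d/2}\Big\{I_n^1-\frac{c_n^k}{nh^d}\Big\},\qquad T_n^{2,k}=d(n)\Big\{I_n^2-\frac{c_n^k}{nh^d}-\|E_0f_n-f_0\|^2\Big\}.$$

### 3.2 Behaviour under local alternatives

**Theorem 3.1** ([6, Theorem 3.1]). *Assume* (K), (B), (π) *and* (P), *and let $\tau=\int K^2\int\gamma\pi$.*

(i) *We have*

$$T_n^{1,2}=\mathcal H_n+nh^{d/2}a_n^2\{\|\gamma\|^2+o_p(1)\}+o_p(1),$$

$$T_n^{1,1}=T_n^{1,2}+\frac{a_n}{h^{d/2}}\{\tau+o(1)\}+o_p(1).$$

(ii) *If* (S) *also holds, then*

$$\begin{aligned}T_n^{2,2}={}&\frac{d(n)}{nh^{d/2}}\mathcal H_n+\frac{d(n)h^m}{\sqrt n}\mathcal G_n+d(n)a_n^2\{\|\gamma\|^2+o_p(1)\}\\&+2d(n)h^ma_n\{\langle\Delta,\gamma\rangle+o(1)\}+o_p(1),\end{aligned}$$

$$T_n^{2,1}=T_n^{2,2}+\frac{d(n)a_n}{nh^d}\{\tau+o(1)\}+o_p(1).$$

### 3.3 Level and consistency

Let $z_\alpha$ be the standard normal quantile of order $1-\alpha$. Put $v_1^2=2\nu_1^2$. Put $v_2^2=2\nu_1^2+4\lambda\nu_2^2$ if $\lambda<\infty$, and $v_2^2=4\nu_2^2$ if $\lambda=\infty$.

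**Theorem 3.2** ([6, Theorem 3.2]). *Assume* (K), (B), (π), *and that $\pi>0$ almost everywhere on $\{f_0>0\}$. Let $j,k\in\{1,2\}$. If $j=2$, assume* (S) *and, when $\lambda=\infty$, that $\nu_2^2>0$. Then the probability of the critical region*

$$\{T_n^{j,k}\ge z_\alpha v_j\}$$

*tends to $\alpha$ under a null process satisfying* (P). *It tends to $1$ under every fixed stationary, geometrically β-mixing process whose marginal density differs from $f_0$.*

Two conditions are more explicit here than in [6]. The condition on $\pi$ is our reading of the requirement that its support contain that of $f_0$. The condition $\nu_2^2>0$ is not stated in [6] but is necessary: if $\lambda=\infty$ and $\nu_2^2=0$, the critical region does not depend on $\alpha$.

# APPENDICES

Throughout, $n$ is large and

$$\varepsilon=h^{d/2},\qquad L=\lceil\log^2n\rceil .$$

By (B), $n^{-1/2}\le\varepsilon$ and $\varepsilon L^4\to0$. We write $H=H_n$ and $H_{jk}=H(X_j,X_k)$. The variable $X'$ has density $g_n$ and is independent of the process. Constants $C$ do not depend on $n$ or on the indices.

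## A Joint normality of $\mathcal H_n$ and $\mathcal G_n$

### A.1 Decoupling

The coefficient $\beta_n(l)$ is the total variation distance between the joint law of $(X_j)_{j\le0}$ and $(X_j)_{j\ge l}$ and the product of their laws (see [15]). In particular, for $j\ne k$ and bounded $\Phi$,

$$|E\Phi(X_j,X_k)-E\Phi(X_j,X')|\le2\sup|\Phi|\,\beta_n(|j-k|). \tag{1}$$

Therefore, if the functions $\phi_n$ are uniformly bounded,

$$\operatorname{Var}\Big(\frac1n\sum_{j=1}^n\phi_n(X_j)\Big)=O(1/n). \tag{2}$$

For a set $S$ of indices, let $X_S=(X_j,j\in S)$.

**Lemma A.1.** *Let $S$ be an interval of indices and $R$ a set of indices at distance more than $L$ from $S$. Let $X_S'$ be a copy of $X_S$ independent of the process. Then, for bounded $\Phi$,*

$$|E\Phi(X_S,X_R)-E\Phi(X'_S,X_R)|\le6\sup|\Phi|\,\beta_n(L).$$

*Proof.* Split $R$ into its parts $R_-$ and $R_+$ to the left and right of $S$. With $P$ denoting laws, any two consecutive members of the list

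$$P_{R_-,S,R_+},\qquad P_{R_-}\otimes P_{S,R_+},\qquad P_{R_-}\otimes P_S\otimes P_{R_+},\qquad P_S\otimes P_R$$

are within $\beta_n(L)$ in total variation, once the coordinates are put in the same order. ∎

We call this replacement *decoupling* $X_S$. Below, $\Phi$ is always bounded by a fixed power of $n$, while $\beta_n(L)\le C\rho^{\log^2n}$. The error is thus smaller than any negative power of $n$, uniformly in the indices. We write $\approx$ for equality up to such an error.

### A.2 Size of the kernel

The functions $g_n$ and $\mu_n$ are bounded in $L^1$ and in the supremum norm. Expanding $\langle\xi_u,\xi_v\rangle$, we obtain, uniformly in $u$ and $v$,

$$H(u,v)=\varepsilon\int K_h(x-u)K_h(x-v)\pi(x)\,dx+O(\varepsilon). \tag{3}$$

Hence

$$|H(u,v)|\le C\varepsilon\{1+h^{-d}\omega((u-v)/h)\},$$

where $\omega=|K|*|\bar K|$ is bounded and integrable. So the integral of $|H(x,\cdot)|$ against any probability density bounded by a fixed constant is $O(\varepsilon)$, uniformly in $x$. Applying this to $g_n$, and using $E\xi_{X'}=0$, we get for all $x$

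$$|H|\le C/\varepsilon,\qquad EH(x,X')=0,\qquad E|H(x,X')|\le C\varepsilon. \tag{4}$$

Applying it to the conditional density of the later of two observations given the earlier one, we get for $j\ne k$ and all $x,y$

$$E|H_{jk}|\le C\varepsilon,\qquad E|H(x,X_j)H(y,X_k)|\le C\varepsilon^2. \tag{5}$$

In particular $EH_{jk}^2\le C$ for $j\ne k$, and $\sigma_H^2=EH(X_0,X')^2\le C$.

### A.3 The characteristic function

**Proposition A.2.** *Assume* (K), (B), (π) *and* (P). *Let $Y_j=y_n(X_j)$ be centred and uniformly bounded. Put $V=n^{-1/2}\sum_{j=1}^nY_j$ and $\sigma_V^2=EV^2$. Then, uniformly for $(s,t)$ in bounded sets,*

$$Ee^{\mathrm i(s\mathcal H_n+tV)}=\exp\big(-\sigma_H^2s^2-\tfrac12\sigma_V^2t^2\big)+O(\varepsilon L^4).$$

*Proof.* All indices lie in $\{1,\dots,n\}$, and $N_j=\{p:|p-j|\le L\}$.

**i) Removal of close pairs.** Let

$$\mathcal P=\{(j,k):k-j>3L\},\qquad U=\frac2n\sum_{(j,k)\in\mathcal P}H_{jk}.$$

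At most $3Ln$ pairs $j<k$ lie outside $\mathcal P$, and each has $E|H_{jk}|\le C\varepsilon$. Also $EU\approx0$, by (1) and (4). Thus

$$\frac2n\sum_{j<k}EH_{jk}=O(\varepsilon L),\qquad E|\mathcal H_n-U|=O(\varepsilon L). \tag{6}$$

It is enough to study $\varphi(s,t)=Ee^{\mathrm iW}$, where $W=sU+tV$.

**ii) The mean square of a row.** If $Q$ is a set of indices at distance more than $L$ from $p$, then

$$E\Big(\sum_{q\in Q}H_{pq}\Big)^2\le CnL. \tag{7}$$

Indeed, if $|q-q'|>L$, decoupling $X_q$ gives $EH_{pq}H_{pq'}\approx0$. There are $O(nL)$ other terms, and each is bounded by the Cauchy–Schwarz inequality.

**iii) Expansion around a pair.** Fix $(j,k)\in\mathcal P$. The intervals $N_j$ and $N_k$ are more than $L$ apart. Sort the summands of $W$ by their indices, writing

$$W=W_0+A+B+D,$$

where

- $W_0$ collects the terms with no index in $N_j\cup N_k$;
- $A$ collects those with an index in $N_j$ and none in $N_k$;
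- $B$ collects those with an index in $N_k$ and none in $N_j$;
- $D=\frac{2s}n\sum H_{pq}$, summed over $\mathcal P\cap(N_j\times N_k)$, collects those with an index in each.

No pair of $\mathcal P$ lies within $N_j$. So $A$ is the sum, over the $O(L)$ indices $p\in N_j$, of $tY_p/\sqrt n$ and of $2s/n$ times a row of the form (7). The same holds for $B$. Minkowski's inequality, and (4) for $D$, give

$$EA^2+EB^2\le\frac{CL^3}n,\qquad|D|\le\frac{CL^2}{n\varepsilon}\le\frac{CL^2}{\sqrt n}. \tag{8}$$

By Taylor's formula,

$$e^{\mathrm iW}=e^{\mathrm iW_0}(1+\mathrm iA+\mathrm iB)+\mathrm iDe^{\mathrm iW_0}+r,\qquad|r|\le\tfrac32(A^2+B^2+D^2).$$

We multiply by $H_{jk}$ and take the expectation of each of the three parts.

*The first part vanishes.* None of $X_j$, $W_0$, $A$ involves an index in $N_k$. Decoupling $X_k$ and using $EH(x,X')=0$, we find $E[H_{jk}e^{\mathrm iW_0}(1+\mathrm iA)]\approx0$. Decoupling $X_j$ gives likewise $E[H_{jk}e^{\mathrm iW_0}B]\approx0$.

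*The remainder is small.* The same decoupling of $X_k$, now with $E|H(x,X')|\le C\varepsilon$, gives

$$E[|H_{jk}|A^2]\approx E[|H(X_j,X')|A^2]\le C\varepsilon\,EA^2 .$$

The term $B^2$ is symmetric, and $D^2$ is bounded by (8). Hence $E|H_{jk}r|\le C\varepsilon L^4/n$.

*The middle part gives the variance.* Let $(p,q)\in N_j\times N_k$ be different from $(j,k)$. Decouple $X_{N_k}$ from $X_{N_j}$. If $q\ne k$, condition on $X_{N_j}$; otherwise $p\ne j$, and we condition on the copy of $X_{N_k}$. In both cases (5) gives $E|H_{jk}H_{pq}|\le C\varepsilon^2$. These terms of $D$ therefore contribute $O(\varepsilon^2L^2/n)$ in all. For the term $(p,q)=(j,k)$, decouple $X_k$ and then $X_j$, and use (8):

$$E[H_{jk}^2e^{\mathrm iW_0}]\approx\sigma_H^2Ee^{\mathrm iW_0}=\sigma_H^2\varphi(s,t)+O(L^2/\sqrt n).$$

Since $n^{-1/2}\le\varepsilon$, the three parts add up to

$$E[H_{jk}e^{\mathrm iW}]=\frac{2\mathrm is}n\,\sigma_H^2\,\varphi(s,t)+O(\varepsilon L^4/n).$$

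Summing over the $n^2/2+O(nL)$ pairs of $\mathcal P$, we obtain

$$\frac{\partial\varphi}{\partial s}=\mathrm iE[Ue^{\mathrm iW}]=-2\sigma_H^2s\,\varphi+O(\varepsilon L^4).$$

Integration with the factor $e^{\sigma_H^2s^2}$ yields

$$\varphi(s,t)=e^{-\sigma_H^2s^2}\varphi(0,t)+O(\varepsilon L^4). \tag{9}$$

**iv) The linear statistic.** It remains to compute $\varphi(0,t)=Ee^{\mathrm itV}$, for which we include the usual argument. Let $V_j$ and $V_j^*$ be the parts of $V$ with indices within distance $L$ and $2L$ of $j$, respectively. Both are $O(L/\sqrt n)$, so

$$e^{\mathrm itV}=e^{\mathrm it(V-V_j)}+\mathrm itV_je^{\mathrm it(V-V_j^*)}+O(L^2/n).$$

Multiply by $Y_j$, and decouple $X_j$ in the first term and $X_{N_j}$ in the second. As $Ee^{\mathrm it(V-V_j^*)}=\varphi(0,t)+O(L/\sqrt n)$, this gives

$$E[Y_je^{\mathrm itV}]=\mathrm it\,E[Y_jV_j]\,\varphi(0,t)+O(L^2/n).$$

By (1), $n^{-1/2}\sum_jE[Y_jV_j]\approx\sigma_V^2$. Hence

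$$\frac{d}{dt}\varphi(0,t)=-\sigma_V^2t\,\varphi(0,t)+O(L^2/\sqrt n),$$

and so $\varphi(0,t)=e^{-\sigma_V^2t^2/2}+O(L^2/\sqrt n)$. Together with (6) and (9), this proves the proposition. ∎

### A.4 The limiting variances

Take $Y_j=0$ for part (i) of Theorem 2.1, and $Y_j=2G_n(X_j)$ for part (ii). By Proposition A.2 and Lévy's continuity theorem, it only remains to find the limits of the variances. Note that $g_n\to f_0$ in $L^1$ and in $L^2$.

**i) The quadratic term.** In (3), substitute $v=u+hz$ and $x=u+hw$. Since $\sigma_H$ is bounded, we get

$$\sigma_H^2=\iint\Big(\int K(w)K(w-z)\pi(u+hw)\,dw\Big)^2g_n(u)g_n(u+hz)\,du\,dz+O(\varepsilon).$$

The inner integral is bounded by $C\omega(z)$, and tends to $\pi(u)(K*\bar K)(z)$ at every continuity point $u$ of $\pi$. For fixed $z$, the function $g_n(\cdot)g_n(\cdot+hz)$ has integral at most $C$. It tends to $f_0^2$ in $L^1$, because translations are continuous in $L^2$. Dominated convergence, in $u$ and then in $z$, gives $\sigma_H^2\to\nu_1^2$.

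**ii) The linear term.** We have $G_n=\tilde G_n-E\tilde G_n(X_0)$, where

$$\tilde G_n(u)=\int K(w)\psi_n(u+hw)\,dw .$$

These functions are uniformly bounded and tend to $\psi$ almost everywhere. Thus $E\tilde G_n(X_0)\to E_0\psi(X_0)$ and $EG_n^2(X_0)\to\operatorname{Var}_0\psi(X_0)$. For $j\ge1$, (C) and dominated convergence give

$$E[\tilde G_n(X_j)\tilde G_n(X_0)]=\iint K(w)K(w')\,E[\psi_n(X_j+hw)\psi_n(X_0+hw')]\,dw\,dw'\to e_j .$$

By (1), $|E[G_n(X_j)G_n(X_0)]|\le C\rho^{|j|}$. We may therefore pass to the limit term by term in

$$\operatorname{Var}\mathcal G_n=4\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)E[G_n(X_j)G_n(X_0)],$$

which gives $4\nu_2^{*2}$. Theorem 2.1 is proved. ∎

## B Derivation of the expansions

Write $g_n-f_0=a_n\gamma_n^*$. The functions $\gamma_n^*=\gamma+o(1)\gamma_n$ are uniformly bounded and tend to $\gamma$ in $L^1$ and $L^2$. Then

$$f_n-E_0f_n=\zeta_n+a_nb_n,\qquad\zeta_n=\frac1n\sum_{j=1}^n\xi_{X_j},\qquad b_n=K_h*\gamma_n^* .$$

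The functions $b_n$ are uniformly bounded and, $K_h$ being an approximate identity, tend to $\gamma$ in $L^2$.

### B.1 The statistics based on $I_n^1$

We expand $I_n^1=\|\zeta_n\|^2+2a_n\langle\zeta_n,b_n\rangle+a_n^2\|b_n\|^2$.

By (3), $H(u,u)=\kappa_n(u)/\varepsilon+O(\varepsilon)$. With (6), this gives

$$n\varepsilon\|\zeta_n\|^2=\frac1n\sum_jH_{jj}+\frac2n\sum_{j<k}H_{jk}=\frac{c_n^2}\varepsilon+\mathcal H_n+o(1).$$

The variables $\langle\xi_{X_j},b_n\rangle$ are centred and uniformly bounded. By (2), the cross term is $O_p(a_n/\sqrt n)$, and

$$\frac{2a_n}{\sqrt n}\le\sqrt\varepsilon\,\Big(a_n^2+\frac1{n\varepsilon}\Big).$$

Finally, $\|b_n\|^2\to\|\gamma\|^2$. These three facts give the expansion of $T_n^{1,2}$ in Theorem 3.1.

Next, $\kappa_n$ is uniformly bounded and tends to $\pi\int K^2$ almost everywhere. From (2) and $n\varepsilon^2\to\infty$ we deduce

$$c_n^2=\int\kappa_ng_n+o_p(\varepsilon),\qquad\int\kappa_ng_n=c_n^1+a_n\{\tau+o(1)\}.$$

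The first relation turns the expansion of $T_n^{1,2}$ into Theorem 2.2(i). Since $T_n^{1,1}-T_n^{1,2}=(c_n^2-c_n^1)/\varepsilon$, the two together complete Theorem 3.1(i).

### B.2 The statistics based on $I_n^2$

Squaring $f_n-f_0=(\zeta_n+a_nb_n)+h^m\Delta_n$ gives

$$I_n^2=I_n^1+2h^m\langle\zeta_n,\Delta_n\rangle+\|E_0f_n-f_0\|^2+2h^ma_n\langle b_n,\Delta_n\rangle .$$

Here $2\langle\zeta_n,\Delta_n\rangle=\mathcal G_n/\sqrt n$ and, by Fubini's theorem, $\langle b_n,\Delta_n\rangle=\int\gamma_n^*\tilde G_n$. This is Theorem 2.2(ii). It can be rewritten as

$$T_n^{2,k}=\frac{d(n)}{n\varepsilon}T_n^{1,k}+\frac{d(n)h^m}{\sqrt n}\mathcal G_n+2d(n)h^ma_n\int\gamma_n^*\tilde G_n . \tag{10}$$

The last integral tends to $\langle\Delta,\gamma\rangle$. Moreover,

$$\Big(\frac{d(n)}{n\varepsilon},\frac{d(n)h^m}{\sqrt n}\Big)\to\begin{cases}(1,\sqrt\lambda)&\text{if }\lambda<\infty,\\(0,1)&\text{if }\lambda=\infty.\end{cases} \tag{11}$$

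Substituting Theorem 3.1(i) in (10) proves Theorem 3.1(ii). ∎

## C Level and consistency of the tests

Under $H_0$, Theorems 2.1 and 3.1 and (11) show that $T_n^{j,k}$ converges in distribution to $N(0,v_j^2)$. We have $\nu_1^2>0$, because $\int f_0^2\pi^2>0$ and $\int K*\bar K=1$. So $v_j>0$ under the assumptions of Theorem 3.2, and the asymptotic level is $\alpha$.

Now consider a fixed geometrically β-mixing process with density $f_1\ne f_0$, and define $\xi_u$ and $\zeta_n$ with $f_1$ in place of $g_n$. Young's inequality gives $\|\xi_u\|^2\le Ch^{-d}$. Applying (1) to $\Phi(u,v)=\langle\xi_u,\xi_v\rangle$, we find

$$E\|\zeta_n\|^2\le\frac C{nh^d}\to0 .$$

The function $K_h*(f_1-f_0)$ tends to $f_1-f_0$ in $L^1$. Fatou's lemma, along subsequences converging almost everywhere, gives

$$\liminf_n\|K_h*(f_1-f_0)\|^2\ge\int(f_1-f_0)^2\pi .$$

The right-hand side is positive. Otherwise $f_1=f_0$ almost everywhere on $\{f_0>0\}$, hence almost everywhere, since both densities have mass one.

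We have $f_n-E_0f_n=\zeta_n+K_h*(f_1-f_0)$ and $\|E_0f_n-f_0\|\to0$. So $I_n^1$ and $I_n^2$ exceed some positive constant with probability tending to one. The centring terms tend to zero, while $nh^{d/2}$ and $d(n)$ tend to infinity. Thus $T_n^{j,k}\to+\infty$ in probability, which proves Theorem 3.2. ∎
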